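# Minimax Predictive State Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for estimating a value function from predictive features. Boots and Gordon proved that Predictive State Temporal Difference (PSTD) learning is consistent when $\ell$ features of history and of the future are linked through a state of dimension $n$. Existing estimation techniques give squared error of order $\kappa^2\ell/k$ from $k$ samples, where $\kappa$ plays the role of the horizon. We show that, for each fixed $n$, the optimal rate is

$$\frac{\ell+\kappa^2\,\ell^{\,1-1/(2n-1)}}{k}.$$

The upper bound needs neither a singular value gap nor features of history that determine the state. It is attained by correcting a temporal difference estimate with a small model fitted to unbiased moment estimates. The lower bound holds for every estimator, even when the features of history do determine the state. For unrestricted $n$, the bounds agree up to a power of $\log\ell$.

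## 1 Introduction and Related Work

We study how much data is needed to evaluate a policy in an unknown, partially observable system that has many features but a low-dimensional state. Boots and Gordon [1] proposed PSTD for this problem. Their method compresses features of history to a subspace that predicts features of the future, and solves a Bellman equation in that subspace. They proved that it is consistent when the features of history determine the state. They also described a variant, based on filtering, for features that are only correlated with the state.

Consistency leaves open how much is gained from a small state. The difficulty is that some directions of the state may be *weak*: their singular values lie below the sampling noise, so a singular value decomposition cannot find them. The Bellman equation can magnify the resulting error by the horizon.

Finite-sample analyses of spectral and two-stage learning of dynamical systems [2, 3] depend on the inverse of a smallest singular value, and so degrade in this situation. Another line of work analyzes least-squares temporal difference learning through the conditioning or coverage of the full feature space [4, 5, 6]. Those bounds do not exploit an unknown predictive subspace.

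The closest work is by Uehara et al. [7], who represent value as a function of the future and use history as an instrumental variable. A linear, norm-constrained estimator of their kind is our starting point. In the present setting it has squared error $O(\kappa^2\ell/k)$ (Section 2.2), and we know of no earlier gap-free bound that is better. Sample splitting removes the bias caused by many weak instruments [8, 9]. Here, however, there are $\ell$ regressors as well as $\ell$ instruments, and a split-sample Gram matrix still has noise of order $\ell/k$.

We improve on this rate and show that the improvement is the best possible. First, we reduce the factor multiplying $\kappa^2$ from $\ell$ to $\ell^{1-1/(2n-1)}$ for fixed $n$ (Theorem 1). For $n=1,2,3$, this factor is $1$, $\ell^{2/3}$, and $\ell^{4/5}$. The estimator measures the effect of weak directions on the value without recovering the directions themselves. When every direction is strong, the same estimator removes $\ell$ from this factor altogether.

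Second, we construct partially observable Markov decision processes (POMDPs) on which no estimator achieves a better exponent (Theorem 2).

The proofs draw on three ideas from elsewhere. Kong and Valiant [10] used unbiased polynomial statistics to estimate a functional of a model that cannot itself be learned. Heinrich and Kahn [11] and Wu and Yang [12] obtained rates for finite mixtures whose exponents depend on the number of components; our Lemma 2 is a matrix analogue of the moment comparison in [12]. The lower bound uses information percolation, due to Polyanskiy and Wu [13] and Abbe and Boix-Adserà [14].

## 2 Value Function Approximation

Fix a policy, a discount $\gamma\in[0,1)$, and an arbitrary distribution $\omega$ over histories. We consider the histories reachable from the support of $\omega$ under the policy. Let $h^+$ be the history one step after $h$, and write $(Pg)(h)=\mathbb E[g(h^+)\mid h]$. If $\mathcal R(h)$ is the expected immediate reward, the value function is

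$$J=\sum_{t\ge0}\gamma^tP^t\mathcal R .$$

Functions carry the $L^2(\omega)$ norm, vectors the Euclidean norm, and matrices the operator norm.

### 2.1 Features of History and of the Future

As in [1], we draw $k$ independent histories $h\sim\omega$. Each gives a sample $(x,y,y^+,r)$. Here $x=\phi^{\mathcal H}(h)$ contains the features of history, $y$ and $y^+$ contain the features of the future at the current and next step, and $r$ is the realized reward. The vectors have dimension at most $\ell$, and

$$\mathbb E[y\mid h]=\psi(h),\qquad \mathbb E[y^+\mid h]=(P\psi)(h),\qquad \mathbb E[r\mid h]=\mathcal R(h).$$

The shifted features $y^+$ are the ones used in [1, Section 4.3].

Let $\Sigma=\mathbb E[xx^\top]$, and let $\Pi$ be the orthogonal projection onto linear functions of $x$. Our target is the best linear value function, $\Pi J=w_*^\top x$. It equals $J$ when the features of history determine the state. We make three assumptions.

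**(A1) Predictive dimension.** The space $\mathcal S=\{v^\top\psi\}$ has dimension at most $n$, contains $\mathcal R$, and satisfies $P\mathcal S\subseteq\mathcal S$. Every nonzero $g\in\mathcal S$ has $\mathbb E[xg]\ne0$.

**(A2) Scale.** If $X$ is $r$, $v^\top y$, or $v^\top y^+$ for a unit vector $v$, then $\mathbb E[e^{X^2/16}\mid h]\le2$. The matrix $\Sigma$ is invertible, and $x^\top\Sigma^{-1}x\le L\ell$ almost surely, for a fixed $L\ge2$. Finally, $J=\beta^\top\psi$ for some $\|\beta\|\le1$.

**(A3) Bellman conditioning.** For some $\kappa\ge1$, every $g\in\mathcal S$ satisfies $\|\Pi g\|\le\kappa\|\Pi(I-\gamma P)g\|$.

Assumption (A1) is the structure used in [1], in its weaker form where history features need only be correlated with state. There $\mathcal S$ consists of the linear functions of the predictive state, and $n$ is the linear dimension.

For bounded features and rewards, the other assumptions only attach numbers to this structure. The map $I-\gamma P$ is injective on bounded functions, hence invertible on $\mathcal S$. So $J\in\mathcal S$, and some finite $\kappa$ exists. The condition $\|\beta\|\le1$ sets the unit of reward: multiplying rewards by $\tau$ multiplies all squared errors by $\tau^2$. If $x$ determines the state linearly and the state distribution is stationary, then $P$ is a contraction on $\mathcal S$, and we may take $\kappa=1/(1-\gamma)$.

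Throughout, $1\le n\le\ell$ and $\ell\ge2$. Constants $C,C_1,C_2$ depend only on $L$, while $C(n)$ may also depend on $n$. We assume $k\ge C\ell\log\ell$.

### 2.2 A First Temporal Difference Estimate

Split the sample into three nearly equal parts. Compute the empirical second moment $\widehat\Sigma$ on the first part, and replace $x$ by $\widehat\Sigma^{-1/2}x$. In these coordinates, define

$$B=\mathbb E[xy^\top],\qquad D=\mathbb E[x(y-\gamma y^+)^\top],\qquad b=\mathbb E[xr],\qquad \theta=B\beta=\Sigma w_* .$$

The Bellman equation gives $D\beta=b$. Let $B_0,D_0,b_0$ be the corresponding averages over the second part, and put $\varepsilon=C_1\sqrt{\ell/k}$. With probability at least $19/20$ (Appendix A),

$$\tfrac23I\preceq\Sigma\preceq2I,\qquad \max\{\|\theta-w_*\|,\|B_0-B\|,\|D_0-D\|,\|b_0-b\|\}\le\varepsilon. \tag{1}$$

We work on this event through Section 4. It therefore suffices to estimate $\theta$.

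The map $v\mapsto v^\top\psi$ is onto $\mathcal S$, the map $I-\gamma P$ is invertible on $\mathcal S$, and $g\mapsto\mathbb E[xg]$ is injective on $\mathcal S$. Also, $\|\Pi g\|=\|\Sigma^{-1/2}\mathbb E[xg]\|$. These facts and (A3) give

$$\operatorname{col}B=\operatorname{col}D,\qquad \operatorname{rank}D\le n,\qquad \|Bv\|\le2\kappa\|Dv\|\ \text{ for all }v. \tag{2}$$

Following the approach of [7], choose

$$\beta_0\in\arg\min_{\|v\|\le1}\|D_0v-b_0\| .$$

Since $\|D_0\beta-b_0\|\le2\varepsilon$, we have $\|D_0(\beta-\beta_0)\|\le4\varepsilon$ and $\|D(\beta-\beta_0)\|\le6\varepsilon$. Thus

$$\|B_0\beta_0-\theta\|\le\varepsilon+12\kappa\varepsilon. \tag{3}$$

This is the rate $\kappa^2\ell/k$. We use the third part of the sample to improve it.

## 3 Weak Predictive Features

The part of (3) that grows with $\kappa$ is $B(\beta-\beta_0)$. We reduce this vector to at most $n$ scalars, and estimate each scalar by matching moments.

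### 3.1 Passing the Residual Through a Bottleneck

Let $R=(I+D_0^\top D_0/\varepsilon^2)^{-1/2}$, and define

$$A=\frac{DR}{4\varepsilon},\qquad u=\frac{R^{-1}(\beta-\beta_0)}5,\qquad a=\frac{b-D\beta_0}{20\varepsilon},\qquad G=5BR. \tag{4}$$

Then $a=Au$ and $\theta=B\beta_0+Gu$. Since $\|D_0R\|\le\varepsilon$ and $\|R\|\le1$, we have $\|A\|\le1/2$. We also have $\|u\|^2\le(4+16)/25\le1$. By (2), $\operatorname{col}G=\operatorname{col}A$, and $G=KA$ for some $K$ with $\|K\|\le40\kappa\varepsilon$.

The matrix $G_0=5B_0R$ is within $5\varepsilon$ of $G$. Let $(\sigma_i,p_i,v_i)$ be its singular values and left and right singular vectors with $\sigma_i>10\varepsilon$. There are at most $n$ such triples. Set $V_i=p_i^\top Gu/\sigma_i$. The component of $Gu$ orthogonal to all the $p_i$ has norm at most $15\varepsilon$, so

$$\Big\|\theta-B_0\beta_0-\sum_i\sigma_iV_ip_i\Big\|\le16\varepsilon. \tag{5}$$

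Fix one triple and drop its index. Put

$$f=Gv/\sigma,\qquad c=G^\top p/\sigma,\qquad z=K^\top p/\sigma. \tag{6}$$

The vectors $f$ and $c$ are within $1/2$ of the unit vectors $p$ and $v$, respectively. Moreover,

$$f\in\operatorname{col}A,\qquad c=A^\top z,\qquad V=z^\top Au,\qquad \|z\|\le40\kappa\varepsilon/\sigma. \tag{7}$$

We can also certify strong directions. Let $\hat q$ count the singular values of $D_0$ that are at least $2\varepsilon$. The span of their right singular vectors is invariant under $R$. For $w$ in this span,

$$\|DRw\|\ge\tfrac12\|D_0Rw\|\ge\varepsilon\|w\|/\sqrt5 .$$

So $A$ has at least $\hat q$ singular values of size $1/9$ or more.

### 3.2 Small Models and Their Moments

A *model* is a tuple $(A,f,z,u)$ with $A\in\mathbb R^{n\times n}$ and $f,z,u\in\mathbb R^n$, such that

$$\|A\|\le\tfrac12,\qquad \|u\|\le1,\qquad \|f\|,\ \|A^\top z\|\in[\tfrac12,\tfrac32].$$

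Write $c=A^\top z$ and $a=Au$. The *value* of the model is $V=z^\top Au$. Its *moments* are the $3\times3$ matrices

$$M_j=E^\top N^jE,\qquad N=\begin{pmatrix}0&A&a\\A^\top&0&0\\a^\top&0&0\end{pmatrix},\qquad E=\begin{pmatrix}f&0&0\\0&c&0\\0&0&1\end{pmatrix}. \tag{8}$$

The matrix $N$ is symmetric, with $\|N\|\le1$.

The quantities in Section 3.1 define a model, which we call the *true model*. Choose $n$-dimensional subspaces containing the column and row spaces of $A$, padding with zeros if necessary. Project $z$ and $u$ onto these subspaces and use orthonormal coordinates. By (7), this preserves the value, the nonzero singular values, and all the matrices $M_j$. It does not increase $\|z\|$.

Given the first two parts of the sample, the quantities $A,a,f,c$ in (4) and (6) are known affine functions of $B,D,b$. Divide the third part into $4n+3$ nearly equal folds. Substituting the averages from fold $i$ gives unbiased estimates $\widehat N_i,\widehat E_i$ in the original coordinates. By independence,

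$$\widehat M_j=\widehat E_1^\top\widehat N_2\cdots\widehat N_{j+1}\widehat E_{j+2},\qquad 0\le j\le4n+1,$$

is unbiased for $M_j$. With conditional probability at least $19/20$, for all retained triples and all these $j$ (Appendix B),

$$\|\widehat M_j-M_j\|\le\eta,\qquad\text{where }\ \eta^2=(C_2n)^{4n+3}/\ell. \tag{9}$$

For fixed $n$, the moments are thus known to accuracy $O(\ell^{-1/2})$, although (1) locates $A$ only to constant accuracy.

### 3.3 Moment-Matched PSTD

The algorithm takes $n$, $\ell$, $L$, and $\gamma$ as inputs. It does not need $\kappa$.

1. Compute $\beta_0$. If $n^3\ge\ell^{1/(2n-1)}$, set $\hat\theta=B_0\beta_0$ and go to step 4.
2. For each retained triple, consider the models that have at least $\hat q$ singular values of size $1/9$ or more, and whose moments are within $\eta$ of $\widehat M_0,\dots,\widehat M_{4n+1}$. Choose one minimizing $\|z\|$, and call its value $\widehat V_i$.
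3. Set $\hat\theta=B_0\beta_0+\sum_i\sigma_i\widehat V_ip_i$.
4. Project $\hat\theta$ onto the ball of radius $5$ to obtain $\hat w$. Return $\widehat J=\hat w^\top x$.

The minimum in step 2 is attained whenever the problem is feasible, because its sublevel sets are compact. If it is infeasible, or if $\widehat\Sigma$ is singular, return zero.

## 4 Identifying Value from Moments

It remains to show that models with close moments have close values. The moments describe a rational matrix function near infinity, while the value governs its behavior near zero. We connect the two through its $2\times2$ minors.

### 4.1 Comparing Two Models

**Lemma 1.** *Let $\Delta(t)=\Delta_0+\sum_{i=1}^dY_i/(t-\mu_i)$, where each $Y_i$ has rank at most one and $\mu_i\in[-1,1]$. Suppose that the expansion $\Delta(t)=\sum_{j\ge0}\Delta_jt^{-j}$ has $\|\Delta_j\|\le\delta$ for $j\le d$. Then every $2\times2$ minor $\nu$ of $\Delta$ satisfies, for nonreal $t$ with $|t|\le1$,*

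$$|\nu(t)|\le\frac{2(d+1)^22^d\,\delta^2}{\prod_i|t-\mu_i|}.$$

*Proof.* A determinant is affine along any rank-one direction. So $\nu$ is affine in each of the $d$ quantities $1/(t-\mu_i)$ separately, and $\nu(t)\prod_i(t-\mu_i)$ is a polynomial of degree at most $d$.

Write $\nu(t)=\sum_j\nu_jt^{-j}$. This polynomial is the polynomial part of $\big(\sum_{j\le d}\nu_jt^{-j}\big)\prod_i(t-\mu_i)$. For $j\le d$ we have $|\nu_j|\le2(j+1)\delta^2$. The absolute values of the coefficients of $\prod_i(t-\mu_i)$ sum to at most $2^d$. Multiplying the two coefficient sums proves the bound. ∎

**Lemma 2.** *Suppose two models have $\|z_1\|,\|z_2\|\le Z$, and their moments of orders $0,\dots,4n+1$ differ by at most $\delta$ in norm. Then*

$$|V_1-V_2|\le CZ\,\delta^{1/(2n-1)}. \tag{10}$$

*If both $A_1$ and $A_2$ have at least $q$ singular values of size $1/9$ or more, then also*

$$|V_1-V_2|\le C(n)Z\,\delta^{1/(2(n-q)+1)}. \tag{11}$$

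*Proof.* The definition of a model gives $Z\ge1$ and $|V_i|\le Z/2$, so we may assume $\delta\le1$.

We may also assume $\|f_i\|=\|c_i\|=1$. Indeed, $M_0$ shows that the corresponding norms in the two models differ by at most $\delta$. Dividing $f_i$ by $\|f_i\|$ and $z_i$ by $\|c_i\|$ therefore changes $Z$ and $\delta$ by at most constant factors. The new values satisfy $|V_i'|\le1$ and $|V_1-V_2|\le\frac32|V_1'-V_2'|+\delta$. After this reduction, $E_i$ has orthonormal columns.

*Step 1: different values force a large determinant.* Let $\lambda=|V_1-V_2|/(2Z)\le1$, and assume $\lambda>0$. Define

$$F_i(t)=E_i^\top(tI-N_i)^{-1}E_i,\qquad g_i=(0,1,V_i)^\top/Z,\qquad \Gamma=(g_1\ \ g_2).$$

The block vectors $\bar z_i=(z_i,0,0)/Z$ and $w_i=(0,u_i,-1)$ have $\|\bar z_i\|\le1$ and $\|w_i\|^2\le2$. They satisfy

$$N_i\bar z_i=E_ig_i,\qquad N_iw_i=0,\qquad w_i^\top E_ig_j=(V_i-V_j)/Z. \tag{12}$$

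We have $(\mathrm i\lambda I-N_i)^{-1}=-(\mathrm i\lambda I+N_i)(\lambda^2I+N_i^2)^{-1}$. The columns of $E_i\Gamma$ vanish in the first block, and $N_i$ exchanges the first block with the other two. So the term odd in $N_i$ contributes nothing to $\Gamma^\top F_i(\mathrm i\lambda)\Gamma$, and

$$\Gamma^\top F_i(\mathrm i\lambda)\Gamma=-\mathrm i\,Q_i,\qquad Q_i=\lambda\,\Gamma^\top E_i^\top(\lambda^2I+N_i^2)^{-1}E_i\Gamma.$$

The first identity in (12) gives $(Q_i)_{ii}\le\lambda$. The second gives $(\lambda^2I+N_i^2)^{-1}\succeq w_iw_i^\top/(2\lambda^2)$. By the third, $(Q_i)_{jj}\ge2\lambda$ for $j\ne i$.

The real symmetric matrix $Q_1-Q_2$ therefore has one diagonal entry at most $-\lambda$ and the other at least $\lambda$. Consequently,

$$\big|\det\big(\Gamma^\top(F_1-F_2)(\mathrm i\lambda)\,\Gamma\big)\big|\ge\lambda^2. \tag{13}$$

*Step 2: remove three poles from each model.* For either model, complete the columns of $E$ to an orthonormal basis, and write

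$$N=\begin{pmatrix}N_0&W^\top\\W&N_\perp\end{pmatrix},\qquad \Phi(t)=N_0+W^\top(tI-N_\perp)^{-1}W.$$

The Schur complement formula gives $F(t)=(tI-\Phi(t))^{-1}$. The symmetric matrix $N_\perp$ has size $2n-2$ and norm at most one. Diagonalizing it in each model shows that $\Phi_1-\Phi_2$ has the form in Lemma 1, with $d=4n-4$.

Expand $\Phi(t)=\sum_{j\ge0}\Phi^{[j]}t^{-j}$ and $F(t)=\sum_{j\ge0}M_jt^{-j-1}$. All these coefficients have norm at most one. The identity $(tI-\Phi)F=I$ gives

$$\Phi^{[j]}=M_{j+1}-\sum_{i<j}\Phi^{[i]}M_{j-i}.$$

By induction, $\|\Phi_1^{[j]}-\Phi_2^{[j]}\|\le(2^{j+1}-1)\delta$ for $j\le4n-4$. Since $|\mathrm i\lambda-\mu|\ge\lambda$ for real $\mu$, Lemma 1 bounds every $2\times2$ minor of $(\Phi_1-\Phi_2)(\mathrm i\lambda)$ by

$$C^n\delta^2\lambda^{-(4n-4)}. \tag{14}$$

*Step 3: compare the bounds.* Evaluate all functions at $\mathrm i\lambda$. We have $F_1-F_2=F_1(\Phi_1-\Phi_2)F_2$ and $F_1^\top=F_1$, so

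$$\Gamma^\top(F_1-F_2)\Gamma=(F_1\Gamma)^\top(\Phi_1-\Phi_2)(F_2\Gamma).$$

By (12), $\|F_ig_i\|\le\|(\mathrm i\lambda I-N_i)^{-1}N_i\|\le1$. Since $\|F_i\|\le1/\lambda$ and $\|g_1-g_2\|=2\lambda$, both columns of $F_i\Gamma$ have norm at most $3$.

The Cauchy–Binet formula now bounds the determinant in (13) by a constant times (14). Hence $\lambda^{4n-2}\le C^n\delta^2$. Taking the $(4n-2)$-th root proves (10), with a constant independent of $n$.

For (11), apply Lemma 1 directly to $F_1-F_2$, with $d=4n+2$. The eigenvalues of $N_i$ are zero and the singular values of $(A_i\ \ a_i)$ with both signs. So at least $4q$ of the $d$ poles have modulus $1/9$ or more, and every $2\times2$ minor is at most $C(n)\delta^2\lambda^{-4(n-q)-2}$.

The first row of $\Gamma$ is zero, and its remaining block has determinant of modulus $2\lambda/Z\le2\lambda$. Thus (13) gives

$$\lambda^2\le4\lambda^2\,C(n)\,\delta^2\lambda^{-4(n-q)-2},$$

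which proves (11). ∎

### 4.2 Moment-Matched PSTD (Revisited)

We can now bound the error of the algorithm.

**Theorem 1.** *Assume (A1)–(A3) and $k\ge C\ell\log\ell$. With probability at least $9/10$, moment-matched PSTD satisfies*

$$\|\widehat J-\Pi J\|^2\le C\min\left\{1,\ \frac{\ell+\kappa^2\min\{\ell,\ n^3\ell^{\,1-1/(2n-1)}\}}{k}\right\}. \tag{15}$$

*If at least $q\ge1$ singular values of $\Sigma^{-1/2}D$ are $4C_1\sqrt{\ell/k}$ or larger, then on the same event*

$$\|\widehat J-\Pi J\|^2\le\frac{C\ell+C(n)\,\kappa^2\,\ell^{\,1-1/(2(n-q)+1)}}{k}. \tag{16}$$

*Proof.* Work on the events (1) and (9). By (A2) and Jensen's inequality, $\|\psi(h)\|\le4$. So $\|\Pi J\|\le4$ and $\|w_*\|\le5$. The final projection therefore cannot increase the distance to $w_*$, and

$$\|\widehat J-\Pi J\|\le\sqrt2\,\min\{10,\ \|\hat\theta-\theta\|+\varepsilon\}.$$

If the algorithm skips steps 2 and 3, then (15) follows from (3). So does (16), because in that case $\ell\le n^{3(2n-1)}$.

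Otherwise, the true model is feasible in step 2 for every retained triple. By (7) and minimality, both the true and the fitted model have $\|z\|\le40\kappa\varepsilon/\sigma_i$. Their moments differ by at most $2\eta$. Lemma 2 gives

$$\sigma_i|\widehat V_i-V_i|\le C\kappa\varepsilon\,\eta^{1/(2n-1)}.$$

There are at most $n$ vectors $p_i$, and they are orthonormal. Hence (5) gives

$$\|\hat\theta-\theta\|^2\le C\varepsilon^2\big(1+n\kappa^2\eta^{2/(2n-1)}\big).$$

Since $(4n+3)/(2n-1)=2+5/(2n-1)$, equation (9) implies $\eta^{2/(2n-1)}\le Cn^2\ell^{-1/(2n-1)}$. This proves (15).

Under the additional hypothesis, (1) shows that $q$ singular values of $D$ exceed $3\varepsilon$. So $\hat q\ge q$, and using (11) in place of (10) proves (16). ∎

The standard median device [15] raises the confidence to $1-\delta$, with $k$ replaced by $k/(C\log(2/\delta))$ in the hypotheses and bounds. Run the algorithm on $C\log(2/\delta)$ disjoint blocks. By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\delta/2$. Select the output around which the smallest ball contains more than half of the outputs, measuring distance in the empirical norm of the whole sample. With probability at least $1-\delta/2$, this norm is equivalent to the population norm on linear functions (Appendix A). The triangle inequality then loses only a constant factor.

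Taking $\delta=k^{-2}$ gives almost sure convergence to $\Pi J$. This recovers the consistency guarantee of [1] when $x$ determines the state. In the correlated case it gives the best linear value function, without filtering.

## 5 Lower Bounds

We give one family of POMDPs for each term of the rate. In both, the first observation is a *label*, and $\omega$ is the distribution of labels. The estimator may see $h$, $h^+$, and $\phi^{\mathcal H}(h^+)$ in addition to $(x,y,y^+,r)$.

We use the following case of [13, Theorem 2].

**Information percolation.** *Give the root of a finite multigraph the sign $+1$, and give the other vertices independent uniform signs. Given the signs, each edge $e$ independently produces an observation in $\{\pm1\}$ whose mean is a known number $m_e$ times the product of its endpoint signs. The mutual information, in bits, between a vertex's sign and all the observations is at most the probability that the vertex is connected to the root when each edge is retained independently with probability $m_e^2$.*

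The contraction coefficient of such an edge is $m_e^2$, and symmetry under flipping all signs allows us to fix the root. By Fano's inequality, information below $0.06$ bits forces every guess of a uniform sign to be wrong with probability at least $1/3$.

### 5.1 Estimating Many Unrelated Values

Let the label $i$ be uniform on $\{1,\dots,\ell\}$, and let $x=e_i$. The label puts the system in a hidden state $\xi_i\in\{\pm1\}$. This state emits $y=r\in\{\pm1\}$ with mean $\mu\xi_i$, where $\mu^2=\ell/(20k)$. The system then enters an absorbing state with $x=0$ and emissions of mean zero. Assumptions (A1)–(A3) hold with $n=\kappa=1$, and $J(i)=\mu\xi_i$.

Draw the $\xi_i$ independently and uniformly. Conditioning on the labels and then averaging, the information about each sign is at most $k\mu^2/\ell=0.05$. So the expected fraction of labels at which $\widehat J$ has the wrong sign is at least $1/3$. This fraction is therefore at least $1/9$ with probability at least $1/4$. On that event,

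$$\|\widehat J-J\|^2\ge\frac{\ell}{180k}. \tag{17}$$

### 5.2 Estimating Value Along a Chain of Weak Features

The second family hides one sign at the end of a chain of weak directions, and then multiplies its effect by the horizon. Suppose $\ell\ge2n^2$ and $3\le\kappa\le1/(1-\gamma)$. Set

$$m=\lfloor\ell/n\rfloor,\qquad T=\frac{\kappa+1}2,\qquad \delta=\frac1{10\sqrt k},\qquad \mu^2=\min\left\{\frac1{\kappa^2},\ \frac{m^{1-1/(2n-1)}}{32k}\right\}.$$

Choose $\alpha\in[0,1]$ so that $1/(1-\gamma\alpha)=T$.

**The system.** Its parameters are signs $\chi$, $\xi_{ji}$, and $\zeta_{ji}$, for $2\le j\le n$ and $1\le i\le m$. Divide the coordinates of $y$ into one initial coordinate and blocks $2,\dots,n$ of size $m$. Let $v_1$ be the first coordinate vector. For $j\ge2$, let $v_j$ have entries $\zeta_{ji}/\sqrt m$ in block $j$ and zeros elsewhere. Put $v_{n+1}=0$.

After the initial step, hidden states are vectors $s\in\mathbb R^n$. With $\omega_0=1/(n^2-n+2)$, the labels are as follows.

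| Label | Probability | Hidden state |
|---|---|---|
| main | $\omega_0$ | $e_1$ |
| auxiliary | $\omega_0$ | $\delta\mathbf 1$ |
| $(j,i)$ | $n\omega_0/m$ | $\xi_{ji}e_j$ |

In state $s$, the system emits the coordinates of $y$ and the reward $r$ as independent signs, with means

$$\psi(s)=s_1v_1+\mu\sum_{j=2}^ns_j(v_j-v_{j+1}),\qquad \mathcal R(s)=\frac{\chi\mu}{\sqrt n}\,s_n.$$

Independently, it moves to $\mathbf 1$ with probability $\alpha s_1$, and to $0$ otherwise. An observed flag reports the move. Including the initial state, there are at most $2n+3$ hidden states.

Immediately after the label, $x$ is the label's indicator vector. Later, $x=e_{\rm auxiliary}/\delta$ in state $\mathbf 1$, and $x=0$ in state $0$. Thus $s$ is a linear function of $x$ at every reachable history. Both feature vectors have dimension at most $2+(n-1)m\le\ell$.

**The assumptions.** The space $\mathcal S$ consists of the functions $g=w^\top s$. They satisfy

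$$Pg=\alpha(w^\top\mathbf 1)s_1,\qquad (I-\gamma P)^{-1}g=g+(T-1)(w^\top\mathbf 1)s_1.$$

We have $\Pi g=g$ and $\|g\|^2\ge\omega_0\big(w_1^2+n\sum_{j\ge2}w_j^2\big)$, so (A1) holds.

By Cauchy–Schwarz, $(w^\top\mathbf 1)^2\le2\|g\|^2/\omega_0$. Also $\|s_1\|^2\le2\omega_0$. So $(I-\gamma P)^{-1}$ has norm at most $1+2(T-1)=\kappa$ on $\mathcal S$, which is (A3).

The value function is

$$J(s)=\frac{\chi\mu}{\sqrt n}\big(s_n+(T-1)s_1\big).$$

It equals $\beta^\top\psi$, where $\beta=\chi\big(\mu(T-1)v_1+v_2+\dots+v_n\big)/\sqrt n$ for $n\ge2$, and $\beta=\chi\mu Tv_1$ for $n=1$. In both cases $\|\beta\|\le1$.

Every label has probability at least $1/(2\ell)$, so $x^\top\Sigma^{-1}x\le2\ell$. Given the emitting state, a unit projection of $y$ or $y^+$ has mean of modulus at most $\sqrt2$, and its centered part is sub-Gaussian with variance proxy $1$. Hence $\mathbb Ee^{X^2/16}\le e^{1/4}(3/4)^{-1/2}<2$, and (A2) holds.

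**Information about $\chi$.** Draw all parameter signs independently and uniformly. The labels and flags are independent of them, so we condition on the labels and flags. By a Chernoff bound, every label $(j,i)$ occurs at most $2k/m$ times, except with probability $\ell e^{-k/(3m)}\le0.01$.

Every remaining observation that depends on the parameters is an edge observation of the kind described above. For $n\ge2$, rewards at the auxiliary label join the root directly to $\chi$. The probability of retaining any of these edges is at most $k\delta^2=0.01$. All other edges join consecutive layers of the chain

$$\text{root},\quad \zeta_{2,\cdot},\quad \xi_{2,\cdot},\quad \zeta_{3,\cdot},\quad\dots,\quad \zeta_{n,\cdot},\quad \xi_{n,\cdot},\quad \chi .$$

Put $\rho=2k\mu^2/m$, and merge parallel edges. An edge at either end of the chain is retained with probability at most $\rho$. An interior edge is retained with probability at most $\rho/m$.

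A self-avoiding path through the chain has $t\ge2n-1$ edges, and there are at most $m(2m)^{t-2}$ paths of length $t$. Since $2\rho\le m^{-1/(2n-1)}/8$, the probability that some such path is retained is at most

$$\sum_{t\ge2n-1}m(2m)^{t-2}\rho^2(\rho/m)^{t-2}=\frac m4\sum_{t\ge2n-1}(2\rho)^t\le\frac1{28}.$$

The information about $\chi$ is therefore at most $1/28+0.02<0.06$ bits. For $n=1$, only the rewards are informative, and the bound is $k\mu^2\le1/32$.

At the main label, $J$ has sign $\chi$ and modulus at least $\mu\kappa/(3\sqrt n)$. Since $\omega_0\ge1/(2n^2)$, every estimator satisfies

$$\|\widehat J-J\|^2\ge\frac{\mu^2\kappa^2}{18n^3} \tag{18}$$

with probability at least $1/3$.

### 5.3 The Minimax Rate

Combining the two families gives the converse to Theorem 1.

**Theorem 2.** *Let $\ell\ge2n^2$, $k\ge C\ell\log\ell$, and $1\le\kappa\le1/(1-\gamma)$. For every estimator, there is a POMDP with at most $2n+3$ hidden states, satisfying (A1)–(A3) and $\Pi J=J$, on which*

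$$\|\widehat J-J\|^2\ge\frac1C\left[\frac\ell k+\frac1{n^4}\min\left\{1,\ \frac{\kappa^2\ell^{\,1-1/(2n-1)}}k\right\}\right]$$

*with probability at least $1/4$.*

*Proof.* If $\kappa<3$, the bracket is at most $10\ell/k$, and (17) suffices. Otherwise use the larger of (17) and (18), together with $m\ge\ell/(2n)$. A probability bound averaged over the parameter signs holds for at least one choice of signs. ∎

For fixed $n$, and parameters in the range of Theorem 2, the smallest squared error that can be guaranteed with probability $9/10$ is therefore of order

$$\min\left\{1,\ \frac{\ell+\kappa^2\ell^{\,1-1/(2n-1)}}k\right\}.$$

For arbitrary $n\le\ell$ with $\ell\ge3$, apply Theorem 2 with $\min\{n,\lfloor\log\ell\rfloor\}$ in place of $n$. This is allowed because (A1) is only an upper bound on the dimension. The two theorems then agree within a factor $C\log^7\ell$.

## 6 Conclusion

We have strengthened the consistency guarantee for predictive state temporal difference learning to a minimax rate. For fixed $n$, the error is that of an ordinary regression on $\ell$ features, plus a horizon-dependent term that is sublinear in $\ell$. In particular, the horizon has no effect on the rate as long as $\kappa^2\le\ell^{1/(2n-1)}$.

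The result concerns one-step samples from an arbitrary distribution of histories. The hard distributions are not stationary, and stationary data or longer reward sequences may allow faster rates. The powers of $n$ in the two bounds do not match. The fitting step is a nonconvex problem whose size depends only on $n$, and we do not claim that it can be solved in time polynomial in $n$.

## Appendix

### A Concentration of the First Estimate

We prove (1). Each part of the sample has size $k'\ge k/4$.

Consider $k'$ independent positive semidefinite matrices of size at most $\ell$, each with mean $I$ and norm at most $L\ell$. The matrix Chernoff inequality [16] says that their average has spectrum in $[1/2,3/2]$, except with probability $2\ell e^{-k'/(10L\ell)}$. Apply this to $\Sigma^{-1/2}xx^\top\Sigma^{-1/2}$ on each of the first two parts. After whitening, $\frac23I\preceq\Sigma\preceq2I$, and the empirical second moment of $x$ on the second part has norm at most $3$.

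In the original coordinates,

$$\mathbb E\|\Sigma^{-1/2}(\widehat\Sigma-\Sigma)w_*\|^2\le\frac{\mathbb E[(x^\top\Sigma^{-1}x)(w_*^\top x)^2]}{k'}\le\frac{16L\ell}{k'}.$$

The norm on the left is invariant under changes of coordinates. After whitening, it equals $\|\Sigma^{-1/2}(w_*-\theta)\|$. Markov's inequality gives the required bound on $\|w_*-\theta\|$.

Now condition on the first part and write

$$B_0-B=\frac1{k'}\sum_tx_t\big(y_t-\psi(h_t)\big)^\top+\Big(\frac1{k'}\sum_tx_t\psi(h_t)^\top-B\Big).$$

The second term has expected squared Frobenius norm at most $16\,\mathbb E\|x\|^2/k'\le32\ell/k'$, so Markov's inequality applies again.

For the first term, condition also on the histories in the second part. Its bilinear form at any fixed pair of unit vectors is centered and sub-Gaussian, with variance proxy $C/k$. Take a $1/4$-net of each unit sphere, of size at most $9^\ell$. The operator norm is at most twice the maximum over the two nets. A union bound shows that it is at most $C\sqrt{\ell/k}$, with failure probability as small a constant as we wish.

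The same argument applies to $D_0$ and $b_0$. Taking $C_1\ge1$ and the constant in $k\ge C\ell\log\ell$ large enough makes the total failure probability at most $1/20$.

### B Concentration of the Moments

We prove (9), conditioning on the first two parts and on (1). Each fold has at least $k/(Cn)$ samples.

For unit vectors $p,v$, assumption (A2) gives $\mathbb E[(p^\top x)^2(v^\top y)^2]\le32$. So the fold estimate of $p^\top Bv$ has variance at most $Cn/k$. The same holds for $D$ and $b$.

Recall that $\|R\|\le1$, $\|\beta_0\|\le1$, $\sigma>10\varepsilon$, and $k\varepsilon^2\ge\ell$. Each factor $X$ of $\widehat M_j$, with mean $\bar X$, therefore satisfies

$$\mathbb E\big(p^\top(X-\bar X)v\big)^2\le Cn/\ell,\qquad \|\bar X\|\le\tfrac32,\qquad \mathbb E\|Xv\|^2\le Cn$$

for all unit $p,v$. The last bound follows from the first two by summing over an orthonormal basis of at most $2\ell+1$ vectors $p$.

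For $s\le4n+3$ independent factors, use the identity

$$X_1\cdots X_s-\bar X_1\cdots\bar X_s=\sum_{i=1}^s\bar X_1\cdots\bar X_{i-1}(X_i-\bar X_i)X_{i+1}\cdots X_s.$$

In the $i$th term, condition on $X_{i+1},\dots,X_s$ and apply the first bound. Then apply the third bound to each of those factors in turn. Each entry of the term has second moment at most $(Cn)^s/\ell$. Hence each entry of $\widehat M_j-M_j$ has second moment at most $(4n+3)^2(Cn)^{4n+3}/\ell$.

There are at most $9n(4n+2)$ entries over all triples and orders. For $C_2$ large enough, the sum of their second moments is at most $\eta^2/20$. Markov's inequality proves (9).
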